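\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for the Sequential Subspace Method\\
on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holtz, Chen, Cloninger, Cheng and Mishne cast graph-based semi-supervised
learning as a quadratic program on a Stiefel manifold and solve it by a
\emph{Sequential Subspace Method} (SSM). Their convergence theorem says that
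limits of SSM are local minimizers and, in the unscaled case, that their
Lagrange multipliers are bounded by the $k$-th eigenvalue of the system
matrix. We first give a short proof that every limit point is stationary,
obeys the multiplier bound for every positive definite scaling, and is a
global minimizer within its own search subspace. The proof consists of one
passage to the limit, one derivative and one reflection. Next, we show that
the remaining assertion, local minimality on the whole manifold, is false.
With its own initialization and exactly solved subproblems, SSM can stop at
a saddle point, even on a problem that comes from a weighted graph.
\end{abstract}

\noindent\textbf{Keywords:} sequential subspace method, Stiefel manifold,
trust-region subproblem, semi-supervised learning

\section{Introduction}

Subspace methods replace a large optimization problem by a sequence of small
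ones. For a quadratic on a sphere, \citet{hager01} introduced the Sequential
Subspace Method. \citet{hagerpark05} proved that it reaches a global
minimizer when every subspace contains the iterate, the gradient and a lowest
eigenvector. For general objectives on manifolds, \citet{absil09} obtain
stationarity of subspace methods by comparison with a line search or a
trust-region step.

\citet{holtz23} extend SSM from unit vectors to orthonormal $k$-frames. Their
objective has a system matrix $L$ and a scaling matrix $C$; see
\eqref{eq:problem} below. Their main theorem (Theorem~12, on global
convergence) makes two assertions about a limit $X_*$ of the iterates:
\begin{itemize}
\item[(A)] $X_*$ is a local minimizer, and in particular a stationary point;
\item[(B)] when $C=I$, no eigenvalue of the multiplier matrix of $X_*$
exceeds $d_k$, the $k$-th nontrivial eigenvalue of $L$.
\end{itemize}
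Their argument has three parts. Stationarity rests on a convergence theorem
for projected gradient descent with the Armijo rule. Assertion (B) is derived
from column-by-column optimality conditions in each subproblem, followed by a
limit of the multipliers. For general $C$, the scaled multiplier is
diagonalized and one column is reflected.

The closest later work is that of \citet{chen24}. They call a stationary
point \emph{qualified} if its multiplier satisfies $\Lambda\preceq d_kC$.
Under the standing assumption $d_k<d_{k+1}$, they show convergence to such a
point for a version of SSM built on regularized surrogate models. For $C=I$
the problem is the unbalanced Procrustes problem. Its optimality conditions
were studied by \citet{elden99} and \citet{zhang07}, and \citet{shu26}
recently proved it NP-hard.

\subsection{Contribution}

The simplification is to take the limit \emph{before} writing any optimality
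condition. A limit point turns out to solve a subspace problem of its own.
What remains is linear algebra at a single point, with no step sizes, descent
estimates, sequences of multipliers or spectral gap. We obtain the following.
\begin{enumerate}
\item We give a short, self-contained proof of stationarity and of (B), in
the stronger form $\Lambda_*\preceq d_kC$ for every $C\succ0$. The same proof
gives global minimality within a subspace (Theorem~\ref{thm:main}).
\item We disprove the local minimality in (A), both for $C=I$ and for a
problem arising from a graph (Proposition~\ref{prop:saddle} and
Appendix~\ref{app:graph}). The theorem therefore cannot be proved as printed.
This false clause is the only part of it that we do not prove.
\item We recover (A), with a global minimizer, under the known
non-degeneracy condition (Corollary~\ref{cor:global}).
\end{enumerate}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ssm} describes the
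method, and the whole convergence proof is in Section~\ref{sec:analysis}. The
counterexample occupies Section~\ref{sec:saddle}, and
Section~\ref{sec:conclusion} closes with a question.

\section{Preliminaries and notations}
\label{sec:prelim}

Write $\langle X,Y\rangle=\tr(X^\top Y)$, and let $\spn(\cdot)$ be the span
of the columns of its arguments. For a subspace $S\subseteq\R^n$, put
\[
\St(S)=\{X\in\R^{n\times k}: X^\top X=I,\ \spn(X)\subseteq S\},
\qquad \St(n,k)=\St(\R^n).
\]
On matrices of rank $k$, the map $[Y]_+=Y(Y^\top Y)^{-1/2}$ is continuous,
takes values in $\St(n,k)$, fixes $\St(n,k)$ and preserves column spans. If
$X\in\St(n,k)$ and $X^\top H$ is skew-symmetric, then
\begin{equation}\label{eq:curve}
[X+sH]_+=(X+sH)(I+s^2H^\top H)^{-1/2}=X+sH+O(s^2).
\end{equation}

\subsection{The quadratic program}

Let $L\in\R^{n\times n}$ be symmetric, let $B\in\R^{n\times k}$, and let
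$C\in\R^{k\times k}$ be symmetric positive definite. The problem is
\begin{equation}\label{eq:problem}
\min_{X\in\St(n,k)} F(X),\qquad
F(X)=\langle X,LXC\rangle-2\langle X,BC^{1/2}\rangle .
\end{equation}
With $g(X)=LXC-BC^{1/2}$, we have the exact expansion
\begin{equation}\label{eq:expand}
F(X+H)-F(X)=2\langle g(X),H\rangle+\langle H,LHC\rangle .
\end{equation}
A feasible $X$ is \emph{stationary} if $g(X)=X\Lambda$ for a symmetric matrix
$\Lambda$, its \emph{multiplier}.

Let $d_1\le\dots\le d_n$ be the eigenvalues of $L$, and let $U\in\St(n,k)$
consist of eigenvectors for $d_1,\dots,d_k$. The convergence proof uses only
one property of $U$:
\begin{equation}\label{eq:rayleigh}
\rho(w):=\frac{w^\top Lw}{w^\top w}\le d_k
\qquad\text{for all nonzero } w\in\spn(U).
\end{equation}
In the graph application $L\one=0$ and $\one^\top B=0$. The trivial
eigenvector $\one$ is then discarded, and $d_k$ denotes the $k$-th nonzero
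eigenvalue. This amounts to taking $\one^\perp$ as the ambient space, and
\eqref{eq:rayleigh} holds under either convention.

\section{Sequential Subspace Method (SSM)}
\label{sec:ssm}

In this section we recall the iteration, prove the convergence theorem, and
deduce a criterion for global optimality.

\subsection{SSM algorithm}

Given $X_0\in\St(n,k)$, the method computes
\begin{equation}\label{eq:ssm}
S_t=\spn\bigl(X_t,\,g(X_t),\,U,\,Z_t\bigr),\qquad
X_{t+1}\in\argmin_{X\in\St(S_t)}F(X).
\end{equation}
As in the analysis of \citet{holtz23}, each subproblem is solved to global
optimality. They start from the \emph{Procrustes initialization}, a maximizer
of $\langle X,B\rangle$ over $\St(\spn(U))$. For $Z_t$ they take the
sequential quadratic programming (SQP) direction, the pseudoinverse solution
of
\begin{equation}\label{eq:sqp}
(I-X_tX_t^\top)(LZC-Z\Lambda_t)=X_t\Lambda_t-g(X_t),\qquad X_t^\top Z=0,
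\end{equation}
where $\Lambda_t=X_t^\top g(X_t)$. These two choices matter only for the
counterexample. Throughout the present section, $X_0$ and $Z_t$ are
arbitrary.

\subsection{Analysis of SSM}
\label{sec:analysis}

We first show that a limit point solves a subspace problem.

\begin{proposition}[Subspace optimality of limit points]\label{prop:limit}
Every limit point $X_*$ of \eqref{eq:ssm} minimizes $F$ over $\St(S_*)$,
where $S_*=\spn(X_*,g(X_*),U)$.
\end{proposition}

\begin{proof}
Since $X_t\in\St(S_t)$, the values $F(X_t)$ are nonincreasing, so all of them
are at least $F(X_*)$. Given $Y\in\St(S_*)$, write $Y=[X_*,g(X_*),U]\,A$ with
$A\in\R^{3k\times k}$, and set $Y_t=[X_t,g(X_t),U]\,A$. Along a subsequence
with $X_t\to X_*$ we have $Y_t\to Y$. Hence $Y_t$ eventually has rank $k$,
$[Y_t]_+$ lies in $\St(S_t)$, and
\[
F(X_*)\le F(X_{t+1})\le F([Y_t]_+)\longrightarrow F(Y).\qedhere
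\]
\end{proof}

The next statement makes no reference to the algorithm.

\begin{proposition}[Multiplier of a subspace minimizer]\label{prop:reflect}
Suppose that $X$ minimizes $F$ over $\St(S)$ and that
$\spn(g(X),U)\subseteq S$. Then $X$ is stationary, and its multiplier
satisfies $\Lambda\preceq d_kC$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be the symmetric part of $X^\top g(X)$, and let
$H=g(X)-X\Lambda$. Then $X^\top H$ is skew-symmetric and the curve
\eqref{eq:curve} lies in $\St(S)$. The derivative of $F$ along it vanishes at
$s=0$, so
\[
0=\langle g(X),H\rangle=\langle H,H\rangle+\langle\Lambda,X^\top H\rangle
=\langle H,H\rangle .
\]
Thus $g(X)=X\Lambda$.

Now take a unit vector $w\in S$ and put $b=X^\top w$. The reflected frame
$(I-2ww^\top)X=X-2wb^\top$ lies in $\St(S)$, so \eqref{eq:expand} gives
\[
0\le F(X-2wb^\top)-F(X)=-4\,b^\top\Lambda b+4\rho(w)\,b^\top Cb .
\]
By homogeneity,
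\begin{equation}\label{eq:key}
b^\top\Lambda b\le\rho(w)\,b^\top Cb
\qquad\text{whenever } 0\ne w\in S \text{ and } X^\top w=b .
\end{equation}
Fix any nonzero $b\in\R^k$. If $X^\top U$ is invertible, apply \eqref{eq:key}
to $w=U(X^\top U)^{-1}b$. Otherwise some nonzero $u\in\spn(U)$ has
$X^\top u=0$; apply \eqref{eq:key} to $w=Xb+su$ and let $s\to\infty$, so that
$\rho(w)\to\rho(u)$. In both cases \eqref{eq:rayleigh} yields
$b^\top\Lambda b\le d_k\,b^\top Cb$.
\end{proof}

Together, the two propositions give the theorem.

\begin{theorem}[Global convergence of SSM]\label{thm:main}
For every $C\succ0$, every starting point and every choice of the $Z_t$, the
sequence \eqref{eq:ssm} has limit points, and each limit point $X_*$
satisfies the following.
\begin{enumerate}
\item[(i)] $X_*$ is a global minimizer of $F$ over $\St(\spn(X_*,U))$.
\item[(ii)] $LX_*C=BC^{1/2}+X_*\Lambda_*$, where $\Lambda_*$ is symmetric and
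$\Lambda_*\preceq d_kC$.
\end{enumerate}
In particular, when $C=I$, all eigenvalues of $\Lambda_*$ are at most $d_k$.
\end{theorem}

\begin{proof}
Limit points exist because $\St(n,k)$ is compact.
Proposition~\ref{prop:limit} gives (i), and Proposition~\ref{prop:reflect}
with $S=S_*$ gives (ii).
\end{proof}

\begin{remark}[Origin of the ideas]
Proposition~\ref{prop:limit} is a closedness argument in the tradition of
\citet{zangwill69}, and the derivation of stationarity is the usual Lagrange
multiplier computation. Comparison with a reflected point is classical on the
sphere \citep{sorensen82,lucidi98}. It also appears in
\citet[Proposition~11]{holtz23}, where a single column is reflected. That
operation can destroy orthogonality to the other columns, whereas reflecting
the whole frame preserves it.

For global minimizers, the inequality $\Lambda\preceq d_kC$ is stated by
\citet[Theorem~1]{chen24}. Their proof bounds the least eigenvalue of the
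compression of $L$ to $\spn(X)^\perp$ by $d_k$. This eigenvalue equals
$d_{k+1}$ at $X=U$, so that route gives only $\Lambda\preceq d_{k+1}C$.
Proposition~\ref{prop:reflect} with $S=\R^n$ proves their statement. The
constant $d_k$ is attained at $B=0$, $C=I$, $X=U$.
\end{remark}

\begin{remark}[Regularized subproblems]
The same proof handles the lifted system matrix $L+D$ of \citet{chen24},
where $D=U(d_kI-U^\top LU)U^\top\succeq0$. Put
$F_X(Y)=F(Y)+\langle Y-X,D(Y-X)C\rangle$, and let step $t$ minimize $F_{X_t}$
in place of $F$. Then $F(X_{t+1})\le F_{X_t}(Y)$ for all $Y\in\St(S_t)$, so
the proof of Proposition~\ref{prop:limit} shows that $X_*$ minimizes
$F_{X_*}$ over $\St(S_*)$. Up to a constant, $F_{X_*}$ has the form
\eqref{eq:problem} with system matrix $L+D$, which still satisfies
\eqref{eq:rayleigh}. Its gradient at $X_*$ is that of $F$. Hence
Proposition~\ref{prop:reflect} again gives (ii).
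\end{remark}

\subsection{When limit points are globally optimal}

Let $X$ be stationary and let $X+H$ be feasible. Then
$X^\top H+H^\top X=-H^\top H$, and \eqref{eq:expand} becomes
\begin{equation}\label{eq:gap}
F(X+H)-F(X)=\langle H,LHC-H\Lambda\rangle .
\end{equation}
This identity leads to the criteria of \citet[Propositions~13
and~14]{holtz23} and \citet[Section~2.4]{chen24}. The case $k=1$ is due to
\citet{hagerpark05}.

\begin{corollary}[Global solutions]\label{cor:global}
Suppose that $d_1=d_k$, or that the least singular value of
$U^\top BC^{-1/2}$ exceeds $d_k-d_1$. Then every limit point of SSM is a
global minimizer of \eqref{eq:problem}.
\end{corollary}

\begin{proof}
The matrix $\Lambda_*C^{-1}$ is similar to $C^{-1/2}\Lambda_*C^{-1/2}$, so by
Theorem~\ref{thm:main} its eigenvalues are real and at most $d_k$. Suppose it
has an eigenvalue $\gamma\in(d_1,d_k]$, with unit eigenvector $v$. Multiply
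the equation in (ii) by $U^\top$ on the left and by $C^{-1}v$ on the right:
\[
U^\top BC^{-1/2}v=\diag(d_1-\gamma,\dots,d_k-\gamma)\,U^\top X_*v .
\]
The right side has norm at most $d_k-d_1$, and $d_1<d_k$, so neither
hypothesis holds. Therefore $\Lambda_*\preceq d_1C$, and at $X=X_*$ the right
side of \eqref{eq:gap} is at least $\langle H,H(d_1C-\Lambda_*)\rangle\ge0$.
\end{proof}

\section{A Limit That Is Not a Local Minimizer}
\label{sec:saddle}

In this section we show that Theorem~\ref{thm:main}(i) cannot be replaced by
local minimality on $\St(n,k)$. The example has $k=2$, the smallest value
that Corollary~\ref{cor:global} allows.

\subsection{Setup}

Let $n\ge5$ and $1\le c\le 100/99$. With $z=\frac12(e_3+e_4+e_5)$ and
$M=[z,\frac45e_2]$, take
\begin{equation}\label{eq:example}
L=\diag(0,5,6,66,126,\dots,126),\qquad C=\diag(c,1),\qquad B=LMC^{1/2}.
\end{equation}
The simplest case is $n=5$ and $C=I$; the case $n=19$, $c=100/99$ is used in
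Appendix~\ref{app:graph}. The zero eigenvalue is only a normalization. Adding
$\sigma I$ to $L$ changes $F$ by a constant on $\St(n,2)$ and leaves
\eqref{eq:ssm} and \eqref{eq:sqp} unchanged.

Here $U=[e_1,e_2]$ and $g(Y)=L(Y-M)C$, and $F$ differs by a constant from
\[
\Phi(Y)=\langle Y-M,\,L(Y-M)C\rangle .
\]
Define
\[
X_\pm=[\,z\pm\tfrac12e_1,\ e_2\,],\qquad S=\spn(e_1,e_2,z,Lz).
\]
Both frames lie in $\St(S)$ and satisfy $\Phi(X_\pm)=\frac15$ and
$g(X_\pm)=[0,e_2]$. They are thus stationary, with multiplier
$\Lambda=\diag(0,1)$.

\subsection{The iterates}

\begin{proposition}[SSM can stop at a saddle point]\label{prop:saddle}
Run \eqref{eq:ssm} on \eqref{eq:example} with the Procrustes initialization
and the SQP direction. However ties are broken, $X_t\in\{X_+,X_-\}$ for all
$t\ge1$. Neither $X_+$ nor $X_-$ is a local minimizer of $F$ on $\St(n,2)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the minimizers of $F$ over $\St(S)$ are exactly $X_\pm$.}
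The plane $T=\spn(z,Lz)$ has the orthonormal basis $(e_3+e_4+e_5)/\sqrt3$,
$(e_5-e_3)/\sqrt2$. In this basis the quadratic form of $L$ has diagonal
entries $66$ and off-diagonal entries $\sqrt{2400}<49$. Hence
$y^\top Ly\ge17\|y\|^2$ for all $y\in T$.

Let $Y\in\St(S)$. Choose a unit vector $v=(\alpha,\beta)^\top$ with
$e_1^\top Yv=0$, and write $Yv=\gamma e_2+y$ with $y\in T$. Since
$C\succeq vv^\top$ and $L\succeq0$,
\begin{align*}
\Phi(Y)\ge v^\top(Y-M)^\top L(Y-M)v
&\ge5\bigl(\gamma-\tfrac45\beta\bigr)^2+17\|y-\alpha z\|^2\\
&=\tfrac15+4(\gamma-\beta)^2
 +16\bigl\|y-\tfrac{17}{16}\alpha z\bigr\|^2+\tfrac1{320}\alpha^2 .
\end{align*}
The equality follows on expanding, from
$\gamma^2+\|y\|^2=\alpha^2+\beta^2=1$ and $\|z\|^2=\frac34$. Thus
$\Phi(Y)\ge\frac15$. If $\Phi(Y)=\frac15$, then $\alpha=0$, $y=0$ and
$\gamma=\beta$, so the second column of $Y$ is $e_2$. This column alone
contributes $\frac15$ to $\Phi$. The first column is therefore a unit vector
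in $z+\ker L$, that is, $z\pm\frac12e_1$.

\emph{Step 2: SSM reaches $\{X_+,X_-\}$ and stays there.}
Since $U^\top B=\diag(0,4)$, the initialization is $X_0=[\pm e_1,e_2]$. Then
$g(X_0)=[-cLz,e_2]$ and $\Lambda_0=\diag(0,1)$. For $Z=[z_1,z_2]$, the system
\eqref{eq:sqp} reads
\[
cLz_1=cLz,\qquad (L-I)z_2=0,\qquad z_1,z_2\perp e_1,e_2 .
\]
So $Z_0=[z,0]$ and $S_0=S$, and Step~1 gives $X_1\in\{X_+,X_-\}$. Whenever
$X_t=X_\pm$, the right side of \eqref{eq:sqp} vanishes, so $Z_t=0$ and
$S_t=\spn(e_1,e_2,z)$. Then $\{X_+,X_-\}\subseteq\St(S_t)\subseteq\St(S)$,
and Step~1 gives $X_{t+1}\in\{X_+,X_-\}$.

\emph{Step 3: a direction of negative curvature.}
Negating the first row preserves $F$ and exchanges $X_+$ and $X_-$, so it is
enough to treat $X_+$. Let
\[
H=[\,-20e_2,\ 50e_1-9e_3-e_4\,],\qquad\text{so that}\qquad
X_+^\top H=\begin{bmatrix}0&20\\-20&0\end{bmatrix}.
\]
Then
\[
\langle H,LHC-H\Lambda\rangle=2000c+(-2500+5\cdot81+65)=2000c-2030<0 .
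\]
By \eqref{eq:curve} and \eqref{eq:gap},
$F([X_+ +sH]_+)-F(X_+)=(2000c-2030)s^2+O(s^3)$. This is negative for all
small $s\ne0$.
\end{proof}

If ties are resolved in favor of the current iterate, the sequence is
constant from $t=1$ on. It then has a limit, and that limit violates (A).

\begin{remark}[The formula for $Z_t$]
We have used the linear system by which \citet{holtz23} define the SQP
direction. The closed formula in their Proposition~7 has $B$ in place of the
residual. It gives a nonzero multiple of $[z,0]$ at $X_0$ and a multiple of
$[z\mp\frac32e_1,0]$ at $X_\pm$, so it produces the same subspaces and the
same iterates. Their pseudocode also omits the multiplier shift, which we
read as a misprint.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

A limit point of SSM minimizes the objective within its own subspace.
Differentiating there gives stationarity, and reflecting there gives
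$\Lambda_*\preceq d_kC$. Local minimality on the whole manifold does not
follow, and it fails already for two classes. Our example is degenerate, in
that $U^\top B$ is singular. We do not know whether the limit points are
local minimizers for almost every $B$.

\appendix

\section{Additional Proofs}
\label{app:graph}

\subsection{Realizing the example by a graph}

Consider a graph with $n$ unlabeled vertices $\mathcal U$, $m$ labeled
vertices $l$, one-hot label matrix $X_l$ and Laplacian $\mathcal L$. Put
$P=I-\frac1n\one\one^\top$, $r=-X_l^\top\one$ and $p=(n+m)/k$. The data that
\citet{holtz23} attach to the graph are
\[
L=P\mathcal L_{\mathcal U}P,\qquad
B=P\bigl(\mathcal L_{\mathcal Ul}X_l+\tfrac1n\mathcal L_{\mathcal U}\one r^\top\bigr),
\qquad C=pI-X_l^\top X_l-\tfrac1nrr^\top .
\]

\begin{proposition}[A graph instance]
There is a connected graph with positive edge weights, $20$ unlabeled
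vertices and one labeled vertex in each of two classes, on which no limit
point of SSM, run as in Proposition~\ref{prop:saddle}, is a local minimizer.
\end{proposition}

\begin{proof}
Let hats denote the objects of Section~\ref{sec:saddle} in dimension $19$
with $c=100/99$. Let the columns of $V\in\R^{20\times19}$ be an orthonormal
basis of $\one^\perp$. Here $X_l=I$ and $p=11$, so
$C=10I-\frac1{20}\one\one^\top$ has eigenvalues $10$ and $\kappa=99/10$. Thus
$C=\kappa R\widehat CR^\top$ for an orthogonal $R$. We choose the weights so
that
\begin{equation}\label{eq:target}
B=\sqrt\kappa\,V\widehat BR^\top,\qquad
L=V(\widehat L+\sigma I)V^\top\quad\text{for some }\sigma>0 .
\end{equation}

Let $N\in\R^{20\times2}$ hold the weights between unlabeled and labeled
vertices. Then $\mathcal L_{\mathcal Ul}=-N$ and
$\mathcal L_{\mathcal U}\one=N\one$, so $B=-PN(I+\frac1{20}\one\one^\top)$.
The last factor is invertible, and adding a constant to all entries of $N$
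does not change $PN$. Hence every $B$ with zero column sums comes from an
entrywise positive $N$. (In particular, the sign convention for $B$ is
immaterial.) Fix such an $N$ for the $B$ in \eqref{eq:target}, and put
\[
\Delta=V\widehat LV^\top-P\diag(N\one)P+\sigma P .
\]
This matrix is symmetric with zero row sums, and its off-diagonal entries are
negative for large $\sigma$. It is then the Laplacian of a positively
weighted complete graph on $\mathcal U$. With these weights,
$\mathcal L_{\mathcal U}=\Delta+\diag(N\one)$, and \eqref{eq:target} holds.

Finally, substitute $X=V\widehat XR^\top$. We obtain $U=V\widehat U$ and
\[
F(X)=\kappa\widehat F(\widehat X)+\sigma\tr C,\qquad
g(X)=\kappa V\widehat g(\widehat X)R^\top+\sigma XC,\qquad
\langle X,B\rangle=\sqrt\kappa\,\langle\widehat X,\widehat B\rangle .
\]
The terms in $\sigma$ cancel from \eqref{eq:sqp}, so
$Z_t=V\widehat Z_tR^\top$. The substitution therefore matches the
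initializations, subspaces and iterates of the two problems. It also carries
over the descent curve of Proposition~\ref{prop:saddle}.
\end{proof}

\end{document}
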